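# A Note on the Limits of Learning Multivariate Polynomials from Membership and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial is $k$-multivariate if each of its terms contains at most $k$ distinct variables. Bshouty showed that such polynomials, with $t$ terms and $n$ variables over a finite field $\mathcal F$, are properly learnable from $kt^2|\mathcal F|^{k+1}\log n$ membership queries and $kt$ equivalence queries. We show how far this can be improved.

Suppose that $k\le t$ and that the hypotheses must be $K$-multivariate, where $k\le K<n$. Let $\rho=\max\{2,(K+1)/(K+1-k+\log t)\}$. Then
$$t^{\log\rho-\log\log\rho-O(1)}$$
queries are necessary, even for randomized algorithms, and $t^{\log\rho+O(1)}\log(n|\mathcal F|)$ are sufficient. In particular, over a fixed field and for $t=n>k$, proper learning with polynomially many queries is possible if and only if $k=O(\log n)$.

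We also show that, for all constants $C,\delta>0$, a deterministic algorithm needs $t^{2-\delta}$ queries even if its hypotheses are arbitrary multiplicity automata of size $t^C$, reading the variables in any order. This holds for large $t$, once $k\le n$ is at least a sufficiently large constant times $\log t$. On the other hand, $O(kt^2\log(n|\mathcal F|))$ queries suffice with $2k$-multivariate hypotheses of at most $t$ terms. Our upper bounds count queries and not running time.

## 1 Introduction

Let $\mathcal F$ be a field with $\kappa$ elements. We consider the class $\mathcal P(n,t,k)$ of polynomials
$$\sum_{\alpha\in\mathcal I}a_\alpha x_1^{\alpha_1}\cdots x_n^{\alpha_n}$$
over $\mathcal F$ in which $|\mathcal I|\le t$ and every $\alpha$ has at most $k$ nonzero entries.

Bshouty [B95] learns this class exactly with $kt^2\kappa^{k+1}\log n$ membership queries and $kt$ equivalence queries, and derives from this a PAC algorithm for the uniform distribution. His algorithm is proper, that is, every hypothesis lies in $\mathcal P(n,t,k)$. Over a fixed field it is polynomial when $k=O(\log n)$.

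With other hypotheses no restriction on $k$ is needed. Schapire and Sellie [SS96] learn polynomials over $GF(2)$ in polynomial time, using hypotheses with at most $t$ terms that may be long. Beimel et al. [BBB+00] learn polynomials over any finite field in time polynomial in $n$, $t$ and $\kappa$, using multiplicity automata. The query bounds of all these algorithms are at least quadratic in $t$.

Strong lower bounds are known when only membership queries are allowed [CDG+91, RB91, B22]. With equivalence queries, the only earlier lower bounds for $\mathcal P(n,t,k)$ that we know of are information-theoretic. Such bounds cannot exceed $O(kt\log(n\kappa))$, which the halving algorithm achieves with unrestricted hypotheses [A88, L88]. They explain neither the restriction $k=O(\log n)$ nor the factor $t^2$. This note explains both.

**The length of the terms.** Suppose the hypotheses are $K$-multivariate, where $k\le K<n$. Put
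$$\lambda=\lfloor\log t\rfloor,\qquad \rho=\max\left\{2,\ \frac{K+1}{K+1-k+\log t}\right\}.\tag{1}$$
We show that the number of queries lies between
$$\frac12\left(\frac{\rho}{2\log\rho}\right)^{\lambda}\qquad\text{and}\qquad O\big(kt\,(7\rho)^{\lambda+1}\log(n\kappa)\big).$$
In characteristic 2 the lower bound is also at least $\frac12(\rho/3)^\lambda$. The lower bounds allow randomization and any number of terms in a hypothesis. The upper bound is deterministic and uses at most $t$ terms. Thus, for $t=n$ and a fixed field, polynomially many queries suffice exactly when $k=O(K-k+\log n)$. For $K=k$, this is the range already covered in [B95].

**The factor $t^2$.** For every $\delta>0$ there is a $c>0$ for which the following holds, when $t$ is large and $k/\log t$ exceeds an absolute constant. A deterministic algorithm needs $t^{2-\delta}$ queries if its hypotheses are multiplicity automata of size at most $(k/\log t)^{c\log t}$. The order of the variables may change from query to query. Polynomials and decision trees are special cases of these automata, so for large enough $k/\log t$ this covers the hypotheses of all three algorithms above.

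Our approach uses the connection between queries and certificates [H95, HPRW96]. An adversary answers according to a function that is not a legal hypothesis, but that is hard to tell apart from the members of the class.

For the first bound this function is a single term of length $K+1$. We cancel it with a polynomial that is rarely nonzero, of the kind used against membership queries in [CDG+91, RB91, B22].

For the second bound it is a conjunction of equality tests along the edges of an expander. We show that on any $m$ points it agrees with a polynomial that has little more than $\sqrt m$ terms. Approximating one equality test by hashing is standard (see, e.g., [AW17]). To approximate many at once we truncate a multilevel expansion, as in Smolyak's sparse grids [S63].

Section 2 contains the definitions and two known lemmas. Section 3 proves the lower bounds, and Section 4 gives the algorithm.

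## 2 Preliminaries

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $\binom{u}{\le d}=\sum_{i\le d}\binom ui$. We assume $t\ge2$ and $1\le k\le n$.

All exponents are at most $\kappa-1$, so each function $g:\mathcal F^n\to\mathcal F$ is represented by exactly one polynomial. Its number of terms is $|g|$. The *weight* of a term is its number of distinct variables. There are at most $(n\kappa)^k$ monomials of weight at most $k$, and therefore
$$\log|\mathcal P(n,t,k)|\le 2kt\log(n\kappa).\tag{2}$$

Write $z_i=x_i^{\kappa-1}$ and $z_S=\prod_{i\in S}z_i$. The function $z_S$ is a single term of weight $|S|$. It equals 1 if $x$ has no zero in $S$, and 0 otherwise. As functions, $z_Sz_T=z_{S\cup T}$.

A membership query returns the value of the target at a chosen point. An equivalence query presents a legal hypothesis and returns either "yes" or a counterexample. We count both kinds of queries, and learning ends when an equivalence query is answered "yes". A randomized algorithm learns with $m$ queries if, for every target and every way of choosing counterexamples, it ends within $m$ queries with probability at least $1/2$.

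An *automaton of size $s$* is a function
$$h(x)=A_1(x_{\pi(1)})A_2(x_{\pi(2)})\cdots A_n(x_{\pi(n)}).$$
Here $\pi$ is a permutation and each $A_i(\cdot)$ is a matrix over $\mathcal F$ with at most $s$ rows and columns. The first is a row vector and the last is a column vector. This includes multiplicity automata with $s$ states. It also includes polynomials with $s$ terms and decision trees with $s$ leaves, since both are sums of $s$ products of univariate functions.

Cut the order $\pi$ into a prefix and a suffix. The values of $h$ form a matrix indexed by the assignments to the two parts, and the product above shows that this matrix has rank at most $s$ (see [N91]).

The following is the usual adversary argument [A88, H95, HPRW96].

**Lemma 1.** *Let $\varphi:\mathcal F^n\to\mathcal F$ be a function that is not a legal hypothesis.*

1. *If on every set of at most $m$ points some member of the class agrees with $\varphi$, then every deterministic algorithm needs more than $m$ queries.*
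2. *If there is a random member $f$ of the class with $\Pr[f(x)\ne\varphi(x)]\le p$ for every $x$, then every randomized algorithm needs at least $1/(2p)$ queries.*

*Proof.* For each legal $h$, fix a point $c(h)$ where $h$ differs from $\varphi$. For every target, let the teacher return $c(h)$ whenever it is a counterexample.

Fix the coins of the algorithm and run it for $m$ queries, answering membership queries by $\varphi$ and equivalence queries by $c(h)$. At most $m$ points appear. If $f$ agrees with $\varphi$ on them, then this is also the run on target $f$, and it contains no "yes". This proves part 1. In part 2, the union bound shows that the success probability on the random target is at most $mp$. ∎

Let $a*b$ denote the coordinatewise product. Let $H_g$ be the matrix with entries $g(a*b)$, for $a,b\in\mathcal F^n$. The first fact below underlies sparse interpolation [BT88]. The second is from [CDG+91, RB91].

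**Lemma 2.**

1. *The rank of $H_g$ is $|g|$.*
2. *A nonzero multilinear polynomial with at most $T$ terms is nonzero at some Boolean point with at most $\log T$ zeros.*

*Proof.* We have $H_g=EDE^{\mathsf T}$, where the columns of $E$ are the value tables of the monomials of $g$, and $D$ is the diagonal matrix of their coefficients. These columns are linearly independent, which proves part 1.

For part 2, take a Boolean point with nonzero value whose set $B$ of zeros is minimal. Setting the variables outside $B$ to 1 gives a nonzero multiple of $\prod_{i\in B}(1-y_i)$, which has $2^{|B|}$ terms. Substitution does not increase the number of terms, so $2^{|B|}\le T$. ∎

## 3 The Lower Bounds

### 3.1 $K$-multivariate hypotheses

Let $k\le K<n$, and let $\lambda$ and $\rho$ be as in (1). Put $N=K+1$ and $j=N-k$. The function
$$\varphi=z_{[N]}$$
is not $K$-multivariate. We give three distributions to which Lemma 1(2) applies. For a point $x$, let $Z$ be its set of zeros in $[N]$.

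**The case $K=k$.** For $B\subseteq[N]$ with $|B|\le\lambda$, let
$$f_B=\varphi-(-1)^{|B|}\,z_{[N]\setminus B}\prod_{i\in B}(1-z_i).$$
The term $z_{[N]}$ cancels, so $f_B$ is $k$-multivariate and has $2^{|B|}-1\le t$ terms. It differs from $\varphi$ exactly when $Z=B$. A uniform choice of $B$ gives $p=1/\binom{k+1}{\le\lambda}$.

**General $K$.** Now each term of the target must omit at least $j$ of the $N$ variables. We may assume $\rho>2$, since the claimed bound is otherwise trivial. Put
$$q=\lceil\lambda/\log\rho\rceil,\qquad w=\lceil j/q\rceil,\qquad r=\lambda-q+1.$$
Then $1\le q\le\lambda$, $r\ge\lambda(1-1/\log\rho)$, and
$$\lambda w\le j\log\rho+\lambda\le(j+\log t)\log\rho=\frac{N\log\rho}{\rho}\le N.\tag{3}$$

Choose disjoint sets $G_1,\dots,G_\lambda\subseteq[N]$ of size $w$ uniformly at random, and let $G$ be their union. With $y_i=z_{G_i}$ we have
$$\varphi=z_{[N]\setminus G}\sum_{S\subseteq[\lambda]}(-1)^{|S|}\prod_{i\in S}(1-y_i).$$
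Let $f$ be the same expression with the sum restricted to $|S|<r$.

The restricted sum is a multilinear polynomial in $y$ of degree at most $\lambda-q$. Hence $f$ has at most $2^\lambda\le t$ terms, and each omits at least $qw\ge j$ variables of $[N]$. Thus $f\in\mathcal P(n,t,k)$.

If $f(x)\ne\varphi(x)$, then $z_{[N]\setminus G}(x)=1$ and at least $r$ of the $y_i$ vanish. So $Z\subseteq G$ and $|Z|\ge r$. By (3), for fixed $x$ this has probability at most
$$\left(\frac{\lambda w}{N}\right)^r\le\left(\frac{\log\rho}{\rho}\right)^{\lambda(1-1/\log\rho)}\le\left(\frac{2\log\rho}{\rho}\right)^\lambda.$$
The last step uses $\rho^{1/\log\rho}=2$.

**Characteristic 2.** Here a linear code removes the factor $\log\rho$. We may assume $\rho\ge3$. Let $\ell=3(j+\lambda)$, so that $\ell\le3N/\rho\le N$.

There is a binary linear code of length $\ell$, dimension $\lambda$ and distance at least $j$. Indeed, a uniform vector of $GF(2)^\ell$ has weight less than $j$ with probability at most $2^j\,\mathbb E[2^{-\text{weight}}]=2^j(3/4)^\ell$. So a random linear map from $GF(2)^\lambda$ fails with probability at most $2^{j+\lambda}(3/4)^\ell<1$.

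Place the coordinates of this code on a random $\ell$-subset $G$ of $[N]$, and let
$$f=\sum_{c\ne0}z_{[N]\setminus\operatorname{supp}(c)},$$
where $c$ ranges over the codewords. Then $f\in\mathcal P(n,t,k)$.

The value $f(x)+\varphi(x)$ is the parity of the number of codewords whose support contains $Z$. This number is zero unless $Z\subseteq G$. For $Z\subseteq G$ it counts the solutions of $|Z|$ affine equations in $\lambda$ unknowns over $GF(2)$, so it is even unless $|Z|\ge\lambda$. Therefore
$$\Pr[f(x)\ne\varphi(x)]\le(\ell/N)^\lambda\le(3/\rho)^\lambda.$$

Lemma 1(2) now gives the following.

**Theorem 1.** *Let $k\le K<n$. Every randomized algorithm that learns $\mathcal P(n,t,k)$ with $K$-multivariate hypotheses, having any number of terms, needs at least*
$$\frac12\left(\frac{\rho}{2\log\rho}\right)^{\lfloor\log t\rfloor}$$
*queries. If $\mathcal F$ has characteristic 2, it needs at least $\frac12(\rho/3)^{\lfloor\log t\rfloor}$ queries. If $K=k$, then over every finite field it needs at least $\frac12\binom{k+1}{\le\lfloor\log t\rfloor}$ queries.*

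### 3.2 Automata as hypotheses

We begin with an interpolation problem for sets. A *tuple* is a sequence $\Lambda=(\Lambda_1,\dots,\Lambda_r)$ of nonempty subsets of $[b]$. Let $\Psi(\Lambda)$ be 1 if all the $\Lambda_e$ are singletons, and 0 otherwise. A *box* is a function of the form
$$\Lambda\mapsto\mathbf 1[\Lambda_e\subseteq T_e\text{ for all }e],$$
where $T_1,\dots,T_r\subseteq[b]$. The bound in the next lemma does not depend on $b$, and this is what we will exploit.

**Lemma 3.** *Let $0<\eta\le1$ and $m\ge1$. On any set $X$ of at most $m$ tuples, $\Psi$ agrees with an integer combination of at most*
$$2(8/\eta)^r\,m^{(1+\eta)/2}$$
*boxes.*

*Proof.* For each coordinate $e$, assign to each element of $[b]$ an infinite random bit string. All the strings are independent, and with probability 1 they are distinct.

For $i\ge0$, let $E_i(\Lambda_e)$ indicate that the strings of the elements of $\Lambda_e$ agree in their first $i+1$ bits. Put $D_0=E_0$, and $D_i=E_i-E_{i-1}$ for $i\ge1$. The sum $\sum_iD_i(\Lambda_e)$ telescopes to $\mathbf 1[|\Lambda_e|=1]$. Hence
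$$\Psi(\Lambda)=\sum_{\mathbf i}\prod_{e=1}^rD_{i_e}(\Lambda_e),$$
where $\mathbf i$ ranges over the vectors of $r$ nonnegative integers.

Let $|\mathbf i|=\sum_e i_e$ and $L=\frac12\log m$. Let $\Psi_L$ be the part of this sum with $|\mathbf i|\le L$. We will twice use the estimate
$$\sum_{\mathbf i}2^{-\eta|\mathbf i|}=(1-2^{-\eta})^{-r}\le(2/\eta)^r.\tag{4}$$

*The size of $\Psi_L$.* As $\Lambda_e$ is nonempty, $E_i(\Lambda_e)$ is a sum of $2^{i+1}$ indicators $\mathbf 1[\Lambda_e\subseteq T]$, one for each possible common prefix. So $D_i$ is a combination of at most $4\cdot2^i$ such indicators. By (4), the number of boxes in $\Psi_L$ is at most
$$\sum_{|\mathbf i|\le L}4^r2^{|\mathbf i|}\le(8/\eta)^r\,2^{(1+\eta)L}=(8/\eta)^r\,m^{(1+\eta)/2}.\tag{5}$$

*Correcting an error.* The indicator of a single tuple $\Lambda$ is a combination of $2^{\sum_e|\Lambda_e|}$ boxes. This follows by multiplying the identities
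$$\mathbf 1[\Lambda'_e=\Lambda_e]=\sum_{T\subseteq\Lambda_e}(-1)^{|\Lambda_e\setminus T|}\,\mathbf 1[\Lambda'_e\subseteq T].$$
So an error of $\Psi_L$ at $\Lambda$ can be corrected with $2^{\sum_e|\Lambda_e|}$ boxes, without changing any other value.

*The expected cost of the corrections.* Fix $\Lambda\in X$. If $E_0(\Lambda_e)=0$ for some $e$, then every $D_i(\Lambda_e)$ vanishes and $\Psi_L(\Lambda)=\Psi(\Lambda)=0$.

Otherwise define the *profile* $\mathbf i$ of $\Lambda$ as follows. If $\Lambda_e$ is a singleton, put $i_e=0$. If not, let $i_e\ge1$ be the length of the longest common prefix of its strings. Then $D_i(\Lambda_e)\ne0$ only for $i\in\{0,i_e\}$. So an error requires a profile with $|\mathbf i|>L$.

If $|\Lambda_e|=a\ge2$, a common prefix of length $i\ge1$ has probability at most $2^{-i(a-1)}$. Moreover,
$$2^a\,2^{-i(a-1)}=4\cdot2^{-i}\,2^{-(a-2)(i-1)}\le4\cdot2^{-i}.$$
A singleton contributes the factor $2\le4\cdot2^{-0}$. By independence, for every $\mathbf i$,
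$$2^{\sum_e|\Lambda_e|}\,\Pr[\Lambda\text{ has profile }\mathbf i]\le4^r2^{-|\mathbf i|}.$$
By (4), the expected number of boxes needed to correct all the errors on $X$ is at most
$$m\sum_{|\mathbf i|>L}4^r2^{-|\mathbf i|}\le m\,(8/\eta)^r\,2^{-(1-\eta)L}=(8/\eta)^r\,m^{(1+\eta)/2}.$$
Fix distinct strings for which the cost is at most this bound, and add (5). ∎

We now turn $\Psi$ into a function that is hard for automata in every order. Expanders are a standard tool for this; see, e.g., [KNS16]. We use the following result [Bo88]. There is a constant $\beta>0$ such that, for every sufficiently large even $v$, some simple 3-regular graph on $v$ vertices has at least $\beta v$ edges leaving every set of $v/2$ vertices. Fix such a graph, and number its edges $1,\dots,r$, where $r=3v/2$.

For each vertex $a$, and each labeling $\sigma$ of its three edges by elements of $[b]$, take a variable $x_{a,\sigma}$. This gives $vb^3$ variables. Let $X_a$ be the set of variables of vertex $a$. For a point $x$ and an edge $e$, put
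$$\Lambda_e(x)=\{\sigma(e):\ a\text{ is an endpoint of }e\text{ and }x_{a,\sigma}=0\}.$$

Let $\Gamma=\prod_a(1-z_{X_a})$. This polynomial has $2^v$ terms, and it indicates that every vertex has a zero variable. When $\Gamma(x)=1$, all the sets $\Lambda_e(x)$ are nonempty. Define
$$\varphi(x)=\begin{cases}\Psi(\Lambda(x))&\text{if }\Gamma(x)=1,\\0&\text{otherwise.}\end{cases}$$

**Lemma 4.**

1. *For $0<\eta\le1$ and $m\ge1$, on any set of at most $m$ points $\varphi$ agrees with a polynomial in these $vb^3$ variables that has at most $2^{v+1}(8/\eta)^{3v/2}m^{(1+\eta)/2}$ terms.*
2. *Every automaton for $\varphi$ has size at least $b^{\beta v-3}/(v2^v)$.*

*Proof.* Apply Lemma 3 to the tuples $\Lambda(x)$ of those given points that satisfy $\Gamma(x)=1$. As a function of $x$, the box with sets $T_e$ is the single term $z_S$, where $S$ consists of the variables $x_{a,\sigma}$ with $\sigma(e)\notin T_e$ for some edge $e$ at $a$. Read the integer coefficients in $\mathcal F$ and multiply the resulting polynomial by $\Gamma$. This proves part 1.

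For part 2, fix an order of the variables. For a labeling $\omega\in[b]^r$ of all the edges, let $x^\omega$ be the Boolean point whose zeros are the $v$ variables $x_{a,\sigma}$ in which $\sigma$ is the restriction of $\omega$. Cut the order just after the $(v/2)$-th zero of $x^\omega$. Let $W$ be the set of vertices whose zeros come before the cut.

There are at most $vb^32^v$ choices for the cut and $W$. So some set $\Omega$ of at least $b^r/(vb^32^v)$ labelings shares one choice. Let $C$ be the set of edges leaving this $W$. Each labeling of $C$ has $b^{r-|C|}$ extensions. Since $|C|\ge\beta v$, the members of $\Omega$ have at least $b^{\beta v-3}/(v2^v)$ distinct restrictions to $C$. Keep one member for each restriction.

For two kept labelings $\omega$ and $\omega'$, join the prefix of $x^\omega$ to the suffix of $x^{\omega'}$. The resulting point has exactly one zero at each vertex. Its value under $\varphi$ is 1 if $\omega$ and $\omega'$ agree on $C$, and 0 otherwise. So the matrix of this cut contains an identity matrix of the claimed size. ∎

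It remains to choose the parameters. Fix $0<\delta<1$, and put $\eta=\delta/4$ and $m=\lfloor t^{2-\delta}\rfloor$. Then $m^{(1+\eta)/2}\le t^{1-\delta/4}$. Let $v$ be the largest even integer with
$$2^{v+1}(32/\delta)^{3v/2}\le t^{\delta/4}.$$
For large $t$ we have $v=\Theta_\delta(\log t)$ and $v\le\log t$.

Let $b=\lfloor(k/\log t)^{1/3}\rfloor$, so that $vb^3\le k\le n$. We regard $\varphi$ as a function of $n$ variables. Lemma 4(2) still applies, since the unused variables can be fixed to 1. By Lemma 4(1), on any $m$ points $\varphi$ agrees with a member of $\mathcal P(n,t,k)$.

If $k/\log t$ exceeds a suitable absolute constant, then $b^{\beta/4}\ge4$ and $b\ge(k/\log t)^{1/4}$. For large $t$ we also have $\beta v\ge12$. By Lemma 4(2), every automaton for $\varphi$ then has size at least
$$b^{\beta v-3}\,4^{-v}\ge b^{\beta v/2}\ge(k/\log t)^{\beta v/8}.$$
Choose $c>0$ such that $c\log t<\beta v/8$ for all large $t$. Lemma 1(1) gives the following.

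**Theorem 2.** *There is an absolute constant $A$, and for each $0<\delta<1$ there are $c>0$ and $t_0$, such that the following holds over every finite field. Let $t\ge t_0$ and $A\log t\le k\le n$. Every deterministic algorithm that learns $\mathcal P(n,t,k)$ with automata of size at most*
$$(k/\log t)^{c\log t}$$
*as hypotheses needs more than $t^{2-\delta}$ queries. In particular, this holds for automata of size $t^C$ whenever $k\ge\max\{A,2^{C/c}\}\log t$.*

## 4 The Algorithm

We now show that both lower bounds are nearly attained. Let $K\ge k$. The hypotheses will belong to $\mathcal P(n,t,\min\{K,n\})$. As in [H95, HPRW96], we run the halving algorithm and use membership queries whenever its vote is not a legal hypothesis.

Let $u$ be the least positive integer such that
$$u=k+1\qquad\text{or}\qquad t\left(\frac{k}{K+1}\right)^u\le\frac12.\tag{6}$$

Let $f$ be the target. The algorithm keeps the set $V$ of members of $\mathcal P(n,t,k)$ that agree with all membership queries so far. It also keeps a nonsingular $\ell\times\ell$ submatrix of $H_f$ whose entries have all been queried. Initially $\ell=0$, and Lemma 2(1) shows that always $\ell\le t$.

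In each round, let $\varphi(x)$ be a most frequent value of $g(x)$ over $g\in V$. Then $\varphi$ agrees with $f$ at every point already queried. An answer that differs from $\varphi$ removes at least half of $V$. There are three cases.

**Case 1: $|\varphi|>t$.** The stored matrix is also a submatrix of $H_\varphi$, and $H_\varphi$ has rank greater than $\ell$. So we can add one row and one column to obtain a nonsingular submatrix of $H_\varphi$. (Otherwise the Schur complement of the stored matrix would vanish, and the rank would be $\ell$.) Query its $2\ell+1$ new entries. Either some answer differs from $\varphi$, or we store the larger matrix and $\ell$ increases.

**Case 2: $|\varphi|\le t$ and some term of $\varphi$ has weight greater than $K$.** Let $U$ be a random set of $u$ variables of that term. A fixed term of weight at most $k$ contains $U$ with probability at most $(k/(K+1))^u$, and with probability zero if $u=k+1$.

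Call $g\in V$ *good* if none of its terms contains $U$. By (6) and averaging, we can fix $U$ so that at least half of $V$ is good.

Let $g^U$ denote the sum of the terms of $g$ that contain $U$. Since $\varphi^U\ne0$, there is a point $a$ with $\varphi^U(a)\ne0$. For $y\in\{0,1\}^U$, let $a^y$ be obtained from $a$ by multiplying $a_i$ by $y_i$ for each $i\in U$.

For good $g$, the function $y\mapsto(\varphi-g)(a^y)$ is a multilinear polynomial with at most $2t$ terms. It is nonzero, because its coefficient of $\prod_{i\in U}y_i$ is $\varphi^U(a)$. By Lemma 2(2), it is nonzero at some $y$ with at most $\lambda+1$ zeros.

Query $a^y$ for all $y$ with at most $\lambda+1$ zeros. Either some answer differs from $\varphi$, or every good $g$ is removed. In both cases at least half of $V$ is removed.

**Case 3: $\varphi$ is a legal hypothesis.** Ask an equivalence query with $\varphi$. If a counterexample is returned, ask a membership query at that point. This removes at least half of $V$.

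By (2), $V$ is halved at most $2kt\log(n\kappa)$ times, and $\ell$ increases at most $t$ times. The total number of queries is therefore
$$O\left(kt\log(n\kappa)\left(t+\binom{u}{\le\lambda+1}\right)\right).\tag{7}$$

We estimate (7) in three ways. First, $u\le k+1$ always. Second, if $K\ge2k-1$, then $u\le\lceil\log2t\rceil$, so the binomial sum is at most $4t$.

For the third estimate, let $N=K+1$, $j=N-k$ and $d=\lambda+1$. We have $2t\le2^{d+1}-2\le\exp(d)$ and $(k/N)^u\le\exp(-uj/N)$. Hence
$$u\le\min\{N,\lceil Nd/j\rceil\}\le\frac{2Nd}{j+d}+1\le2\rho d+1\le2.5\rho d.$$
It follows that $\binom{u}{\le d}\le(2.5\exp(1)\rho)^d\le(7\rho)^d$. Also $t\le2^d\le(7\rho)^d$. This proves the following.

**Theorem 3.** *For $K\ge k$, the class $\mathcal P(n,t,k)$ is learnable by a deterministic algorithm, of unrestricted running time, whose hypotheses are $K$-multivariate and have at most $t$ terms. It asks*
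$$O\big(kt\,(7\rho)^{\lfloor\log t\rfloor+1}\log(n\kappa)\big)$$
*queries. For $K\ge2k-1$ it asks $O(kt^2\log(n\kappa))$ queries. For $K=k$ it is proper and asks*
$$O\left(kt\left(t+\binom{k+1}{\le\lfloor\log t\rfloor+1}\right)\log(n\kappa)\right)$$
*queries.*

If $k\le t$, then $\rho\le t+1$, and Theorems 1 and 3 give the exponents stated in the abstract. In characteristic 2 the two exponents differ only by an additive constant.

For Theorem 2, take a fixed field, a constant $C\ge1$ and $n=k=\lceil\log^2t\rceil$. The deterministic query complexity with automata of size $t^C$ is then $t^{2\pm o(1)}$, while $t^{1+o(1)}$ queries suffice with unrestricted hypotheses.

We have not determined whether the term $\log\log\rho$ is needed in odd characteristic, or whether Theorem 2 holds for randomized algorithms.
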